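\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hC}{\widehat C}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\tods}{\xrightarrow{d^*}}

\title{Covariance Correction for Permutation Statistics without Spectral Assumptions and with Finite-Sample Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-exchangeable data, permutation statistics usually have the wrong joint limit distribution. Munko and Sattler repaired this by a linear covariance correction. Their results require a permutation covariance matrix that is invertible, has simple positive eigenvalues, or is estimated at a known rate, together with conditions on ranks. We give a correction that needs none of these assumptions. It is linear in the permutation statistic whenever the rank of the target covariance does not exceed that of the permutation covariance. Otherwise it adds Gaussian noise of the smallest possible asymptotic variance. We also show that covariance correction alone can be far from exact under exchangeability, and we construct a multiple test that is exact under exchangeability and asymptotically controls the family-wise error rate in the strong sense. With $O(B)$ evaluations of the test statistics, its Monte Carlo error is of order $B^{-1/2}$, an accuracy for which nested prepivoting uses order $B^2$ evaluations. The results extend to parameters in separable Hilbert spaces, and hence to limits that are infinite weighted sums of $\chi^2_1$ variables.
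\end{abstract}

\section{Introduction}

A permutation test keeps its level at every sample size if the data are exchangeable \cite{HG}. If they are not, a single test can often be made asymptotically valid by studentization \cite{Neuhaus,Janssen,CR13}. For several simultaneous tests this is not enough, because the permutation statistics also have the wrong correlations.

Two remedies are known. The first is prepivoting \cite{BeranP}, in which an asymptotically valid $p$-value is recomputed for every permutation. Chung and Romano \cite{CR16} use a bootstrap $p$-value, and Fogarty \cite{Fogarty} and Cohen and Fogarty \cite{CF} use a Gaussian one. The resulting tests are exact and asymptotically valid, but in general every permutation needs its own inner simulation.

The second remedy, due to Munko and Sattler \cite{MS}, needs only one resampling loop. The permuted estimator is multiplied by a matrix that turns its limiting covariance $\Sigma^\pi$ into the covariance $\Sigma$ of the original estimator. Consistency is proved under three alternative sets of additional assumptions, recalled in Section~\ref{s:not}. Exactness is claimed only in special cases. A data-driven choice of the tuning parameter, and an extension to limits such as weighted sums of $\chi^2_1$ variables, are posed there as open problems.

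The contributions of this paper are the following.
\begin{itemize}
\item We remove all three sets of additional assumptions (Theorem~\ref{t:main}). In particular, the linear corrections of \cite[Theorems~1 and~2]{MS} can be replaced by one that needs only $\rank\Sigma\le\rank\Sigma^\pi$.
\item We show that this is sharp (Theorem~\ref{t:sharp}). The rank condition is necessary for a linear correction, and the noise that we add when it fails is minimal. Moreover, no linear correction built from the two covariance estimators alone is consistent under the rank condition only.
\item We obtain finite-sample exactness for arbitrary test statistics, together with asymptotic validity, from a linear number of evaluations (Theorem~\ref{t:exact}). Unlike \cite[Theorem~2]{Fogarty}, this does not require a continuous limit of the permutation distribution.
\item We extend the correction and the exact test to separable Hilbert spaces (Theorem~\ref{t:hilbert}).
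\end{itemize}

Several ingredients have precedents. L\"utkepohl and Burda \cite{LB} add noise to an estimator to handle singular covariances in Wald tests, and Dufour and Val\'ery \cite{DV} study regularized inverses for the same purpose. Unequal inner sample sizes are familiar from nested simulation \cite{BDM}, and control variates are a standard Monte Carlo device. The fast double bootstrap \cite{DM} also has linear cost, but it has no finite-sample guarantee.

Section~\ref{s:meth} contains the methods and theorems, Section~\ref{s:ex} gives applications, and Section~\ref{s:disc} discusses limitations. The proofs are in Appendix~\ref{s:proofs}.

\section{Methodology}\label{s:meth}

\subsection{Notation}\label{s:not}

\paragraph{Testing problem}
We use the framework of \cite{MS}. The data are denoted by $X$. The parameter $\theta=(\theta_1',\dots,\theta_L')'\in\mathbb R^r$ consists of $L$ blocks, and the hypotheses are $\mathcal H_{0,\ell}:\theta_\ell=\theta_{0,\ell}$. For an estimator $\widehat\theta$, put $T=\sqrt n(\widehat\theta-\theta_0)$. The test statistics are
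\[
W_\ell=w_\ell(T_\ell,\widehat\Gamma),\qquad W=(W_1,\dots,W_L)'=w(T,\widehat\Gamma),
\]
where $\widehat\Gamma$ estimates a nuisance parameter in a separable metric space $(\mathbb G,d_{\mathbb G})$. Large values lead to rejection.

\paragraph{Permutation}
The quantities $T^\pi=\sqrt n\,\widehat\theta^\pi$, $\hS^\pi$ and $\widehat\Gamma^\pi$ are computed from $X$ and a random permutation $\pi$. All permutations and other auxiliary random variables below are independent of each other and of $X$. We assume that all maps are measurable, so that outer probabilities are not needed.

Let $BL_1$ be the set of $1$-Lipschitz functions with $|h|\le1$, and let $\beta(\mu,\nu)=\sup_{h\in BL_1}|\int h\,d\mu-\int h\,d\nu|$. We write $Y_n\tods\nu$ if $\beta(\mathcal L(Y_n\mid X),\nu)\toP0$. The symbols $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Hilbert--Schmidt norm and the trace norm.

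\paragraph{Assumptions and known results}
The following is Assumption~1 of \cite{MS}.

\begin{ass}\label{a:1}
Let $Z\sim\Nc(0,\Sigma)$. As $n\to\infty$:
\begin{enumerate}
\item $(T_\ell)_{\ell\in\mathcal T}\xrightarrow{d}(Z_\ell)_{\ell\in\mathcal T}$ for every set $\mathcal T$ of true hypotheses;
\item $T^\pi\tods\Nc(0,\Sigma^\pi)$;
\item $\hS\toP\Sigma$ and $\hS^\pi\toP\Sigma^\pi$, where the estimators are symmetric and positive semi-definite;
\item $\widehat\Gamma\toP\Gamma$ and $\widehat\Gamma^\pi\toP\Gamma$;
\item $w_\ell$ is continuous at $(x,\Gamma)$ for all $x$ in the image of $\mathrm{Cov}(Z_\ell)$.
\end{enumerate}
\end{ass}

Put $\tilde r=\rank\Sigma^\pi$. In \cite{MS}, a random matrix $\widehat A$ with $\widehat AT^\pi\tods\Nc(0,\Sigma)$ is constructed if, in addition, one of the following holds.
\begin{description}
\item[Case 1.] $\tilde r=r$.
\item[Case 2.] $\rank\Sigma\le\tilde r$, the positive eigenvalues of $\Sigma^\pi$ are simple, and $\min\{\rank\hS,\rank\hS^\pi\}\le\tilde r$ with probability tending to one.
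\item[Case 3.] $\rank\Sigma\le\tilde r$, and $r_n\|\hS^\pi-\Sigma^\pi\|\toP0$ for a known sequence $r_n\to\infty$.
\end{description}

\subsection{A correction without spectral assumptions}\label{s:corr}

For $\lambda\in(0,1]$ and $\xi\sim\Nc(0,I)$, define
\begin{equation}\label{e:V}
V^\pi(\lambda)=(\hS^\pi+\lambda I)^{-1/2}\,(T^\pi+\lambda^{1/2}\xi).
\end{equation}
For fixed $\lambda$ this vector is asymptotically standard normal, but part of the permutation statistic has been replaced by noise. We therefore want $\lambda\to0$. The admissible speed depends on unknown rates of convergence. It can nevertheless be found from the data, because we are able to sample from the conditional distribution of $V^\pi(\lambda)$.

Let $m=m_n\to\infty$, arbitrarily slowly. Draw a \emph{pilot sample} $V_1(\lambda),\dots,V_m(\lambda)$ of \eqref{e:V} from $m$ new pairs $(\pi,\xi)$, and draw $\zeta_1,\dots,\zeta_m\sim\Nc(0,I)$. Put
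\begin{equation}\label{e:crit}
\Delta(\lambda)=\min_\tau\frac1m\sum_{i=1}^m\min\bigl\{2,\|V_i(\lambda)-\zeta_{\tau(i)}\|\bigr\},
\end{equation}
where $\tau$ runs through the bijections of $\{1,\dots,m\}$. This is a linear assignment problem. Let $\hl$ be the smallest minimizer of
\[
\Delta(\lambda)+\lambda^{1/2}\qquad\text{on}\qquad\Lambda=\{4^{-j}:0\le j\le\lceil\log_4m\rceil\},
\]
and write $V^\pi=V^\pi(\hl)$.

Let $\bar\Sigma$ be the value of $\hS^\pi$ at one further permutation $\bar\pi$. Let $\hC$ be any function of $(X,\bar\pi)$ with $\hC\hC'=\hS$. The corrected statistic is
\[
\hC V^\pi=\widehat AT^\pi+\hl^{1/2}\widehat A\xi,\qquad\widehat A=\hC(\hS^\pi+\hl I)^{-1/2}.
\]
Given everything except $\xi$, the second summand is centered Gaussian with covariance $\widehat\Psi=\hl\widehat A\widehat A'$.

One possible choice is $\hC=\hS^{1/2}$. Another is the \emph{aligned root}
\[
\hC=\sum_i\widehat\sigma_i^{1/2}\,\widehat u_i\bar u_i',
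\]
where $\hS=\sum_i\widehat\sigma_i\widehat u_i\widehat u_i'$ and $\bar\Sigma=\sum_i\bar\sigma_i\bar u_i\bar u_i'$ are any spectral decompositions with decreasing eigenvalues. The eigenvectors $\bar u_i$ come from $\bar\pi$ rather than $\pi$. This makes the random signs and rotations of \cite{MS} unnecessary. We denote the eigenvalues of $\Sigma$ by $\sigma_1\ge\sigma_2\ge\dots$.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:1} hold.
\begin{enumerate}
\item[(a)] We have $\hl\toP0$ and $V^\pi\tods\Nc(0,I)$. For every choice of $\hC$,
\[
\hC V^\pi\tods\Nc(0,\Sigma)\qquad\text{and}\qquad w(\hC V^\pi,\widehat\Gamma^\pi)\tods\mathcal L(w(Z,\Gamma)).
\]
\item[(b)] For the aligned root, $\tr\widehat\Psi\le\sum_{i>\tilde r}\sigma_i+o_P(1)$. In particular, if $\rank\Sigma\le\rank\Sigma^\pi$, the noise can be omitted:
\[
\widehat AT^\pi\tods\Nc(0,\Sigma).
\]
\end{enumerate}
The conditional limits also hold given $X$, $\bar\pi$ and the pilot sample, so the latter two need to be drawn only once.
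\end{theorem}

The rank condition in (b) holds in each of Cases 1--3. The theorem follows from a finite-sample inequality (Lemma~\ref{l:select}) in which neither eigenvalue gaps nor smallest eigenvalues appear.

\begin{rem}
Take $\hC=\hS^{1/2}$. If $\Sigma^\pi$ is invertible, then $\hC V^\pi$ differs by $o_P(1)$ from the Case~1 statistic $\hS^{1/2}(\hS^\pi)^{-1/2}T^\pi$. If $\Sigma=\Sigma^\pi$, singular or not, then
\[
\hC V^\pi-T^\pi=\{\hS^{1/2}-(\hS^\pi+\hl I)^{1/2}\}V^\pi+\hl^{1/2}\xi\toP0 .
\]
Thus a permutation statistic that needs no correction is asymptotically left unchanged.
\end{rem}

\subsection{Sharpness}

Pure noise $\hS^{1/2}\xi$ would also have the limit $\Nc(0,\Sigma)$, so it matters how little noise is used. The next theorem shows that Theorem~\ref{t:main}(b) is optimal in this respect, and that the pilot sample cannot be avoided.

A \emph{rule with $m$ pilots} is a sequence of matrices $A_n$ that are functions of $\hS$, $\hS^\pi$, of $m$ further conditionally independent copies of $(T^\pi,\hS^\pi)$, and of an independent auxiliary variable. The corrections in \cite{MS} have $m=0$, and the one above uses $m_n+1$ pilots. A \emph{model} is any resampling scheme that satisfies Assumptions~\ref{a:1}.2 and~\ref{a:1}.3. This is the generality of Theorem~\ref{t:main} and of the theorems in \cite{MS}.

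\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item[(a)] For all $\Sigma$ and $\Sigma^\pi$ there is a model with the following property. If $A_n$ and $\Psi_n\ge0$ are rules with any number of pilots and $A_nT^\pi+\Psi_n^{1/2}\xi\tods\Nc(0,\Sigma)$, then $\tr\Psi_n\ge\sum_{i>\tilde r}\sigma_i-o_P(1)$. In particular, $\Psi_n=0$ requires $\rank\Sigma\le\rank\Sigma^\pi$.
\item[(b)] For every rule with a fixed number $m$ of pilots, there is a model with $\rank\Sigma=\rank\Sigma^\pi$ in which $A_nT^\pi\tods\Nc(0,\Sigma)$ fails.
\end{enumerate}
\end{theorem}

\subsection{Finite-sample exactness}\label{s:exact}

In this subsection, $\pi$ is uniform on a finite group $G$ that acts on the sample space. We suppose that there are maps $t,s,\gamma$ with
\[
(T,\hS,\widehat\Gamma)=(t,s,\gamma)(X),\qquad(T^\pi,\hS^\pi)=(t,s)(\pi X).
\]
A covariance correction uses $\hS$ as its target and thereby singles out the unpermuted data. This can destroy exactness, even when all matrices are invertible.

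\begin{example}\label{x:notexact}
Take two bivariate samples of sizes $n_1=2$ and $n_2=98$. Let $\widehat\theta$ be the difference of their means, and let $\hS=n(\widehat\Omega_1/n_1+\widehat\Omega_2/n_2)$ with the sample covariances $\widehat\Omega_i$. For the ANOVA-type statistic with $\widehat\Gamma^\pi=\widehat\Gamma$, the Case~1 test compares $\|T\|^2$ with $\|\hS^{1/2}(\hS^\pi)^{-1/2}T^\pi\|^2$. Let the data be a uniformly random arrangement of $83$ zeros and the $17$ vertices of a regular polygon on the unit circle. They are exchangeable.

Suppose that the first sample consists of a zero and a vertex $y$. Then $T$ is a fixed multiple of $y$, and
\[
\frac{\hS}{n}=\frac{yy'}4+\frac{\frac{17}2I-\frac{99}{98}yy'}{97\cdot98}=qI+(p-q)yy'\qquad\text{with }p>q>0 .
\]
A permutation that puts a zero and a vertex $z\ne y$ into the first sample gives the value $\|T\|^2\{q+(p-q)(y'z)^2\}/p<\|T\|^2$. A permutation that puts two zeros there gives the value $0$. So at most $83+\binom{17}2=219$ of the $4950$ splits reach the observed value, and the test rejects at level $5\%$. Its size is therefore at least $17\cdot83/4950>28\%$.

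This does not contradict \cite[Theorem~3]{MS}, whose invariance hypothesis does not follow from exchangeability.
\end{example}

For a distribution $F$ on $\mathbb R^L$, let $\bar F_\ell(x)=F\{y:y_\ell\ge x\}$ and
\[
\psi_\ell(x;F)=F\bigl\{y:\min_j\bar F_j(y_j)\le\bar F_\ell(x)\bigr\}.
\]
With $Q=\mathcal L(w(Z,\Gamma))$, the numbers $p_\ell^\circ=\psi_\ell(W_\ell;Q)$ are the balanced adjusted $p$-values \cite{BeranB,WY} that one would use if $Q$ were known. We aim to approximate them by an exact procedure.

Symmetry could be restored by treating each permuted data set in turn as the observed one and running a full corrected test for it. This would have quadratic cost. However, a permuted data set with a typical covariance estimate needs almost no correction. We therefore spend the effort on the atypical ones. Fix $B\ge1$ and put $N=B+1$.

\paragraph{Step 1: candidates}
Let $X_0=X$ and $X_a=\pi_aX$ for $a=1,\dots,B$. Compute $(T_a,S_a,\Gamma_a)=(t,s,\gamma)(X_a)$ and $W^{(a)}=w(T_a,\Gamma_a)$.

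\paragraph{Step 2: budgets}
Put $d_a=\|S_a-s(\bar\pi X)\|_1+d_{\mathbb G}(\Gamma_a,\gamma(\bar\pi X))$. Let $j_a\in\{1,\dots,N\}$ be the rank of $d_a$ in decreasing order, with ties broken at random. Set
\[
k_a=\bigl\lceil\max\{N/j_a^2,\ (N/j_a)^{1/2}\}\bigr\rceil .
\]

\paragraph{Step 3: scores}
Draw $N$ new permutations. Let $S_b^*,\Gamma_b^*,V_b^*$ be the values of $s,\gamma,V^\pi$ at the $b$th of them, and let $U_b$ be uniform on $[0,1]$. Define
\[
M^{(a,b)}=w(S_a^{1/2}V_b^*,\Gamma_a),\qquad M^{(*,b)}=w\bigl((S_b^*)^{1/2}V_b^*,\Gamma_b^*\bigr)+\tfrac{U_b}{n}(1,\dots,1)' .
\]
The variables $U_b$ only serve to break ties. Let $F_{a,k}$ and $F_{*,k}$ be the empirical distributions of the vectors $M^{(a,b)}$ and $M^{(*,b)}$, respectively, over $b\le k$. Let $u_{a\ell}$ be
\begin{equation}\label{e:score}
\psi_\ell(W^{(a)}_\ell;F_{*,N})+\bigl\{\psi_\ell(W^{(a)}_\ell;F_{a,k_a})-\psi_\ell(W^{(a)}_\ell;F_{*,k_a})\bigr\},
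\end{equation}
truncated to $[0,1]$, and put $u_a=\min_\ell u_{a\ell}$. The first term of \eqref{e:score} is essentially the uncorrected permutation $p$-value. The term in braces estimates the effect of the correction from only $k_a$ draws.

\paragraph{Step 4: positions}
Let $D=\sup_{x\in[0,1]}|N^{-1}\#\{a:u_a\le x\}-x|$. We assign distinct positions $R_a\in\{1,\dots,N\}$ to the candidates. First, those with $j_a\le ND$ are served in increasing order of $j_a$. Each receives the free position closest to $Nu_a$, the smaller one if there are two. Then the other candidates fill the remaining positions in increasing order of $u_a$, with ties broken at random. The adjusted $p$-values are
\[
p_\ell=\min\{1,\ R_0/N+u_{0\ell}-u_0\},
\]
and $\mathcal H_{0,\ell}$ is rejected if $p_\ell\le\alpha$.

\medskip
We have $\sum_ak_a\le N(1+\pi^2/6+2)<5N$. Apart from the pilot sample, the procedure thus uses $2N$ permutations, fewer than $7N$ evaluations of $w$, and $O(N\log N)$ operations for sorting and searching. For its asymptotic analysis we need the following.

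\begin{ass}\label{a:2}
The marginal distributions of $Q$ are continuous, and $\gamma(\pi X)\toP\Gamma^\pi$ for some $\Gamma^\pi\in\mathbb G$.
\end{ass}

\begin{theorem}\label{t:exact}
Let $V^\pi$ be computed either with $\hl$ or with a constant $\lambda\in(0,1]$.
\begin{enumerate}
\item[(a)] If $gX\overset d=X$ for all $g\in G$, then for all $n$, $B$ and $\alpha\in[0,1]$, and without further assumptions,
\[
P\bigl(\min_\ell p_\ell\le\alpha\bigr)=\lfloor\alpha N\rfloor/N .
\]
\item[(b)] Let Assumptions~\ref{a:1} and~\ref{a:2} hold. There are a constant $C_L$ depending only on $L$, and a sequence $\varepsilon_n\to0$ not depending on $B$, such that
\[
\E|p_\ell-p_\ell^\circ|\le C_LN^{-1/2}+\varepsilon_n\qquad\text{for all }\ell,
\]
whichever hypotheses are true.
\item[(c)] If, in addition, $B\to\infty$ and $\mathcal T$ is the set of true hypotheses, then
\[
\limsup_{n\to\infty}P(p_\ell\le\alpha\text{ for some }\ell\in\mathcal T)\le\alpha .
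\]
If all hypotheses are true, this probability converges to $\alpha$.
\end{enumerate}
\end{theorem}

By (b), exactness costs nothing to first order, since the $p$-values of false hypotheses also agree with those based on the true $Q$. For comparison, nested prepivoting with $B$ outer and $M$ inner draws has a Monte Carlo error of order $B^{-1/2}+M^{-1/2}$ and uses $BM$ evaluations.

\subsection{Infinite-dimensional parameters}

Now let each $\theta_\ell$ lie in a separable Hilbert space, and let a prime denote the adjoint. In Assumption~\ref{a:1}, the covariance estimators are trace-class operators that converge in trace norm, and the image in item~5 is replaced by its closure. The variables $\xi$ and $\zeta_i$ have independent standard normal coordinates. They are not elements of the space, but $K\xi\sim\Nc(0,KK')$ is one for every Hilbert--Schmidt operator $K$. In particular, $\hC V^\pi(\lambda)$ is well defined. To choose $\hl$, we use \eqref{e:crit} with $\hC V_i(\lambda)$ and $\hC\zeta_i$ in place of $V_i(\lambda)$ and $\zeta_i$.

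\begin{theorem}\label{t:hilbert}
In this setting, all assertions of Theorem~\ref{t:main} remain true except the one about $V^\pi$ itself. Ranks may be infinite. Theorem~\ref{t:exact} remains true with a constant $\lambda\in(0,1]$.
\end{theorem}

Thus the linear correction $\widehat AT^\pi$ is consistent for every $\Sigma$ as soon as $\Sigma^\pi$ has infinite rank.

\section{Examples}\label{s:ex}

\subsection{Multivariate and functional ANOVA}\label{s:anova}

Consider $k$ independent samples $X_{i1},\dots,X_{in_i}$, each i.i.d., in $\mathbb R^d$ or in a separable Hilbert space. Assume only that $\E\|X_{i1}\|^2<\infty$ and $n_i/n\to\kappa_i>0$. Let $\mu$ be the vector of group means and $\theta_\ell=H_\ell\mu=\sum_ih_{\ell i}\mu_i$, where $\sum_ih_{\ell i}=0$ and $\theta_{0,\ell}=0$. With the sample covariances $\widehat\Omega_i$, put
\[
\widehat\Gamma=\widehat\Gamma^\pi=\bigoplus_i\frac n{n_i}\widehat\Omega_i,\qquad\hS=H\widehat\Gamma H',\qquad W_\ell=\frac{\|T_\ell\|^2}{\tr(H_\ell\widehat\Gamma H_\ell')},
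\]
where $H$ stacks the $H_\ell$. If $H_\ell\Gamma H_\ell'\ne0$ for all $\ell$, then Assumptions~\ref{a:1} and~\ref{a:2} hold for permutations of the pooled sample. This is verified in Appendix~\ref{s:proofs}.

For all-pairs comparisons of $k\ge3$ groups of equal size, $\Sigma^\pi$ is singular and its positive eigenvalues are multiple. Second moments give no rate for $\hS^\pi$, so none of Cases 1--3 is available. The change of parameters in \cite[Remark~1]{MS} helps if the pooled covariance is invertible, which we do not assume.

In infinite dimension, the limits of the $W_\ell$ are in general infinite weighted sums of $\chi^2_1$ variables. Applying the example to the feature maps of a bounded continuous kernel gives simultaneous kernel two-sample tests for all pairs of groups. These are based on degenerate V-statistics. The tests are exact if all $k$ distributions agree, and they control the family-wise error rate asymptotically if only some of them do.

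\subsection{Comparison of variances}

The rank condition itself can fail in simple problems. Take two samples of equal size from Bernoulli distributions with parameters $p$ and $1-p$, where $0<p<1/2$. Their variances agree. The estimated difference of the variances is $(\widehat p_1-\widehat p_2)(1-\widehat p_1-\widehat p_2)$, and
\[
\hS=2\sum_{i=1}^2\widehat p_i(1-\widehat p_i)(1-2\widehat p_i)^2\toP\Sigma=4p(1-p)(1-2p)^2>0 .
\]
After permutation, both proportions equal $1/2+O_P(n^{-1/2})$. Hence $T^\pi\toP0$ and $\hS^\pi\toP\Sigma^\pi=0$. All of Cases 1--3 fail, and the permutation distribution of $W=T^2$ has a degenerate limit. Theorems~\ref{t:main} and~\ref{t:exact} still apply.

\section{Discussion}\label{s:disc}

Asymptotic normality and consistent covariance estimators suffice for a covariance correction, in finite and in infinite dimension. Exactness under exchangeability can be added with a linear number of evaluations.

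The results have limitations. The finite-sample statement concerns $G$-invariant data, and strong control of the family-wise error rate is asymptotic. The Hilbert space theorem covers trace-class limits, but not high-dimensional regimes without such a limit. Finally, we have not run simulations. The budgets in Step~2 were chosen to give linear cost. The proof of Theorem~\ref{t:exact} allows any larger budgets that depend only on $j_a$, and these may be preferable in small samples.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{The correction}

The two lemmas in this subsection hold in any separable Hilbert space. We use three standard facts.

First, by the Kantorovich--Rubinstein theorem \cite[Theorem~11.8.2]{Dudley}, $\beta(\mu,\nu)$ is the infimum of $\E\min\{2,\|Y-\tilde Y\|\}$ over all couplings of $\mu$ and $\nu$.

Second, let $\rho_m(\nu)$ be the expected matching cost, as in \eqref{e:crit}, between two independent samples of size $m$ from $\nu$. This cost is the $\beta$-distance of the two empirical measures, so $\rho_m(\nu)\to0$ by \cite[Theorem~11.4.1]{Dudley}. Coupling the samples shows that $|\rho_m(\nu)-\rho_m(\tilde\nu)|\le2\beta(\nu,\tilde\nu)$.

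Third, the Powers--St{\o}rmer inequality \cite{PS} is the second inequality in
\begin{equation}\label{e:PS}
\beta(\Nc(0,S),\Nc(0,\Sigma))\le\|S^{1/2}-\Sigma^{1/2}\|_{HS}\le\|S-\Sigma\|_1^{1/2}.
\end{equation}

Let $\mathcal F_0=\sigma(X,\bar\pi)$, and let $K$ be an $\mathcal F_0$-measurable Hilbert--Schmidt operator. Put $c=\max\{1,\|K\|_{HS}\}$, $\nu=\Nc(0,KK')$ and $\mu_\lambda=\mathcal L(KV^\pi(\lambda)\mid\mathcal F_0)$. Define
\[
e_n=\beta\bigl(\mathcal L(T^\pi\mid X),\Nc(0,\Sigma^\pi)\bigr)+\E\bigl[\min\{2,\|\hS^\pi-\Sigma^\pi\|(1+\|T^\pi\|)\}\mid X\bigr].
\]
Under Assumption~\ref{a:1} we have $T^\pi=O_P(1)$, and therefore $e_n\toP0$.

\begin{lemma}\label{l:fixed}
For every $\lambda\in(0,1]$, we have $\beta(\mu_\lambda,\nu)\le c\,e_n\lambda^{-3/2}$.
\end{lemma}

\begin{proof}
Put $\Phi=(\Sigma^\pi+\lambda I)^{-1/2}$ and $\widehat\Phi=(\hS^\pi+\lambda I)^{-1/2}$. The formula $A^{-1/2}=\pi^{-1}\int_0^\infty(A+xI)^{-1}x^{-1/2}dx$ and the resolvent identity give
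\[
\|\widehat\Phi-\Phi\|\le\tfrac12\lambda^{-3/2}\|\hS^\pi-\Sigma^\pi\|.
\]
Let $Y=K\Phi(T^\pi+\lambda^{1/2}\xi)$. Averaging over $\xi$ only, we obtain
\[
\E_\xi\min\{2,\|KV^\pi(\lambda)-Y\|\}\le c\lambda^{-3/2}\min\{2,\|\hS^\pi-\Sigma^\pi\|(1+\|T^\pi\|)\}.
\]
So $\beta(\mu_\lambda,\mathcal L(Y\mid\mathcal F_0))$ is at most $c\lambda^{-3/2}$ times the second term of $e_n$.

For $h\in BL_1$, the function $x\mapsto\E_\xi h(K\Phi(x+\lambda^{1/2}\xi))$ belongs to $c\lambda^{-1/2}BL_1$. Its integral with respect to $\Nc(0,\Sigma^\pi)$ equals $\int h\,d\nu$, because $\Phi(\Sigma^\pi+\lambda I)\Phi=I$. So $\beta(\mathcal L(Y\mid\mathcal F_0),\nu)$ is at most $c\lambda^{-1/2}$ times the first term of $e_n$.
\end{proof}

\begin{lemma}\label{l:select}
Let $\hl$ be chosen by \eqref{e:crit}, applied to $KV_i(\lambda)$ and $K\zeta_i$. Then
\[
\E\bigl[\beta(\mu_{\hl},\nu)+\hl^{1/2}\mid\mathcal F_0\bigr]\le3(ce_n)^{1/4}+\rho_m(\nu)+4(|\Lambda|/m)^{1/2}.
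\]
\end{lemma}

\begin{proof}
We work conditionally on $\mathcal F_0$. Let $\delta(\lambda)=\E\Delta(\lambda)$. Then
\begin{equation}\label{e:sand}
\beta(\mu_\lambda,\nu)\le\delta(\lambda)\le\beta(\mu_\lambda,\nu)+\rho_m(\nu).
\end{equation}
For the lower bound, take expectations in $m^{-1}\sum_i\{h(KV_i(\lambda))-h(K\zeta_i)\}\le\Delta(\lambda)$, which holds for all $h\in BL_1$. For the upper bound, couple each $KV_i(\lambda)$ optimally with a draw from $\nu$ and use the triangle inequality.

Changing one of the $2m$ independent points changes $\Delta(\lambda)$ by at most $2/m$. Hence $\mathrm{Var}\,\Delta(\lambda)\le2/m$ by the bounded differences inequality for variances \cite[Corollary~3.2]{BLM}. It follows that $\eta=\max_{\lambda\in\Lambda}|\Delta(\lambda)-\delta(\lambda)|$ satisfies $\E\eta\le(2|\Lambda|/m)^{1/2}$. By \eqref{e:sand} and the definition of $\hl$,
\[
\beta(\mu_{\hl},\nu)+\hl^{1/2}\le\min_{\lambda\in\Lambda}\{\beta(\mu_\lambda,\nu)+\lambda^{1/2}\}+\rho_m(\nu)+2\eta .
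\]
Put $x=(ce_n)^{1/4}$. If $x>1$, the minimum is at most $3\le3x$. Otherwise, take the smallest $\lambda\in\Lambda$ with $\lambda^{1/2}\ge x$. Then $\lambda^{1/2}\le2x+m^{-1/2}$, and Lemma~\ref{l:fixed} gives $\beta(\mu_\lambda,\nu)\le x$. The claim follows because $1+2\sqrt2<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Take $K=I$. Given $\mathcal F_0$ and the pilot sample, $V^\pi$ has the law $\mu_{\hl}$. Lemma~\ref{l:select} and Markov's inequality show that $\hl\toP0$ and $\beta(\mu_{\hl},\Nc(0,I))\toP0$.

The matrix $\hC$ is fixed under this conditioning and has norm $\|\hS\|^{1/2}$. So the $\beta$-distance between the conditional law of $\hC V^\pi$ and $\Nc(0,\hS)$ is at most $\max\{1,\|\hS\|^{1/2}\}\,\beta(\mu_{\hl},\Nc(0,I))$. By \eqref{e:PS}, we may replace $\hS$ by $\Sigma$ in the limit. The statement about $w$ follows from the continuous mapping theorem, applied along almost surely convergent subsequences. Averaging over $\bar\pi$ and the pilot sample gives the limits conditional on $X$ alone, because $\beta$ is convex and bounded.

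(b) Fix $\lambda>0$. The operator $x(\hS^\pi+xI)^{-1}$ increases with $x$. Hence, on the event $\{\hl\le\lambda\}$,
\[
\tr\widehat\Psi\le\tr\bigl\{\hC\lambda(\hS^\pi+\lambda I)^{-1}\hC'\bigr\}
\le\sum_i\frac{\widehat\sigma_i\lambda}{\bar\sigma_i+\lambda}+\frac{\tr\hS}{\lambda}\,\|\hS^\pi-\bar\Sigma\| .
\]
The second inequality uses the resolvent identity and $\hC'\hC=\sum_i\widehat\sigma_i\bar u_i\bar u_i'$.

The last term tends to zero in probability. Let $\sigma_i^\pi$ be the decreasing eigenvalues of $\Sigma^\pi$. By Weyl's inequality, $\widehat\sigma_i\toP\sigma_i$ and $\bar\sigma_i\toP\sigma_i^\pi$ for each $i$. Also $\tr\hS\toP\tr\Sigma$. So the sum converges in probability to $\sum_i\sigma_i\lambda/(\sigma_i^\pi+\lambda)$, which decreases to $\sum_{i>\tilde r}\sigma_i$ as $\lambda\downarrow0$. Since $\hl\toP0$, the bound on $\tr\widehat\Psi$ follows.

If $\rank\Sigma\le\tilde r$, this bound shows that $\hl^{1/2}\widehat A\xi\toP0$, and (a) gives the last claim.
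\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
We first note the following fact. If $Y_n$ has the conditional law $\Nc(0,\Omega_n)$ given a random matrix $\Omega_n$, and $Y_n\xrightarrow d\Nc(0,\Sigma)$, then $\Omega_n\toP\Sigma$. Indeed, the characteristic function of $Y_n$ at $x$ and at $\sqrt2x$ gives the first two moments of $\exp(-x'\Omega_nx/2)$. Its mean therefore tends to $\exp(-x'\Sigma x/2)$, and its variance tends to zero.

(a) Let $\hS=\Sigma$ and $\hS^\pi=\Sigma^\pi$, and let $T^\pi\sim\Nc(0,\Sigma^\pi)$ be independent of the data. Then $(A_n,\Psi_n)$ is independent of $(T^\pi,\xi)$, so $A_n\Sigma^\pi A_n'+\Psi_n\toP\Sigma$. Let $\Pi_n$ be the orthogonal projection onto the kernel of $A_n\Sigma^\pi A_n'$. Its rank is at least $r-\tilde r$. By Ky Fan's minimum principle,
\[
\tr\Psi_n\ge\tr\{\Pi_n(A_n\Sigma^\pi A_n'+\Psi_n)\}=\tr(\Pi_n\Sigma)+o_P(1)\ge\sum_{i>\tilde r}\sigma_i+o_P(1).
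\]

(b) Suppose that the rule is consistent in all models with equal ranks. For $j\in\mathbb N$, let model $j$ have
\[
\hS=S_j=\mathrm{diag}(1,\dots,1,j^{-1}),\qquad\hS^\pi=P_j=\mathrm{diag}(1,\dots,1,j^{-3}),\qquad T^\pi\sim\Nc(0,P_j).
\]
In this model $A_nP_jA_n'\toP S_j$, so $|\det A_n|\toP j$. Let $v$ be the last unit vector and $c_r=(r+1)^{-r/2}$. Consider the event
\[
E_j=\bigl\{\tr(A_nP_jA_n')\le r+1,\ \|A_nv\|\ge c_rj\bigr\}.
\]
The first inequality bounds the first $r-1$ columns of $A_n$ by $(r+1)^{1/2}$. So Hadamard's determinant inequality gives $P(E_j)\to1$ in model $j$. Choose $j_n\to\infty$ so slowly that $P(E_{j_n})\ge1/2$ in model $j_n$ for all large $n$.

Now consider the model with $\hS=S_{j_n}$, $\hS^\pi=P_{j_n}$ and
\[
T^\pi=Y+\epsilon j_n^{-1/2}v,
\]
where $Y\sim\Nc(0,P_{j_n})$ and $\epsilon\sim\mathrm{Bernoulli}(1/2)$ are independent and are redrawn for each copy. Here $\Sigma=\Sigma^\pi=\mathrm{diag}(1,\dots,1,0)$. With probability $2^{-m-1}$, all pilots have $\epsilon=0$ while $T^\pi$ has $\epsilon=1$. Given this event, $A_n$ has the same law as in model $j_n$ and is independent of $Y$. On $E_{j_n}$, Markov's inequality gives $\|A_nY\|^2\le2(r+1)$ with conditional probability at least $1/2$. Therefore
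\[
P\bigl(\|A_nT^\pi\|\ge c_rj_n^{1/2}-\{2(r+1)\}^{1/2}\bigr)\ge2^{-m-3}
\]
for all large $n$. So $A_nT^\pi$ is not tight, which is a contradiction.
\end{proof}

\subsection{The exact test}

For distributions on $\mathbb R^L$, let $\|F-\tilde F\|_\infty$ be the supremum distance of their distribution functions. The expected distance between a distribution and the empirical distribution of $k$ independent draws from it is at most $Ck^{-1/2}$ \cite{Kiefer}. Here and below, $C$ denotes constants that depend only on $L$.

\begin{lemma}\label{l:psi}
Let $F$ have continuous marginals. Then $\psi_\ell(\cdot\,;F)$ is continuous, and $\min_\ell\psi_\ell(Y_\ell;F)$ is uniform on $[0,1]$ for $Y\sim F$. For every distribution $\tilde F$,
\[
\sup_x|\psi_\ell(x;\tilde F)-\psi_\ell(x;F)|\le(2L+1)\|F-\tilde F\|_\infty .
\]
\end{lemma}

\begin{proof}
Each $\bar F_j(Y_j)$ is uniform. So the distribution function $H_F$ of $\min_j\bar F_j(Y_j)$ is $L$-Lipschitz. Since $\psi_\ell(x;F)=H_F(\bar F_\ell(x))$, the first two claims follow.

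Let $\delta=\|F-\tilde F\|_\infty$. By monotone limits, $F$ and $\tilde F$ differ by at most $\delta$ on every product of lower half-lines, where each factor may be open, closed, empty or all of $\mathbb R$. In particular, their marginal tail functions differ by at most $\delta$. The set that defines $\psi_\ell(x;\tilde F)$ is the complement of such a product. Hence
\[
H_F(\bar F_\ell(x)-2\delta)-\delta\le\psi_\ell(x;\tilde F)\le H_F(\bar F_\ell(x)+2\delta)+\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:pos}
The positions in Step~4 satisfy $|R_a/N-u_a|\le2\min\{D,j_a/N\}$ for every $a$.
\end{lemma}

\begin{proof}
Suppose that $j_a\le ND$. At least $j_a$ positions lie within distance $j_a$ of $Nu_a$, and only $j_a-1$ positions are taken when $a$ is served. So $|R_a-Nu_a|\le j_a\le ND$.

Suppose that $j_a>ND$. Let $r_a$ be the rank of $u_a$ among all $N$ scores, and let $r_a^0$ be its rank among the scores of the candidates not served first, with the same tie-breaking. The definition of $D$ gives $|r_a-Nu_a|\le ND$. At most $ND$ candidates are served first, so both $r_a$ and $R_a$ lie in $[r_a^0,r_a^0+ND]$. Hence $|R_a-Nu_a|\le2ND<2j_a$.
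\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
(a) We use the argument of \cite{HG}. Replacing $X$ by $\pi_0X$, with a new uniform $\pi_0\in G$, does not change any distribution. After this replacement, all data sets used by the procedure are images of $X$ under independent uniform elements of $G$. This includes $X_0$, the pilot data sets, the image under $\bar\pi$, and the data sets of Step~3.

Thus $X_0,\dots,X_B$ are exchangeable given all the other data sets and the noise variables. The choice of $\hl$ does not involve the candidates, and Steps 1--4 treat them symmetrically. So $R_0,\dots,R_B$ have the same distribution. As they form a permutation of $1,\dots,N$, the position $R_0$ is uniform. Finally, $\min_\ell p_\ell=R_0/N$.

(b) All $o(1)$ terms in this proof are uniform in $B$. Extend the draws of Step~3 to an infinite sequence. Let $\mathcal G$ be generated by $X$, $\bar\pi$, the pilot sample, and Steps 1 and~2. Given $\mathcal G$, the budgets $k_a$ are fixed, and the pairs $(M^{(a,b)},M^{(*,b)})$, $b\ge1$, are i.i.d. Call their two conditional laws $F_a$ and $F_*$. The marginals of $F_*$ are continuous because of $U_b$. Moreover,
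\begin{equation}\label{e:emp}
\E\bigl[\|F_{a,k_a}-F_a\|_\infty+\|F_{*,k_a}-F_*\|_\infty\mid\mathcal G\bigr]\le Ck_a^{-1/2}.
\end{equation}
The only properties of $V^\pi$ that we use are
\begin{equation}\label{e:star}
\beta\bigl(\mathcal L(\Sigma^{1/2}V_1^*\mid\mathcal G),\Nc(0,\Sigma)\bigr)\toP0,\qquad(S^{1/2}-\Sigma^{1/2})V_1^*\toP0,
\end{equation}
the second for each $S\in\{S_0,S_1,S_1^*\}$ with $S\toP\Sigma$. They follow from Theorem~\ref{t:main} for $\hl$, and from Lemma~\ref{l:fixed} for constant $\lambda$.

The distribution function of $Q$ is continuous, so weak convergence to $Q$ implies convergence in $\|\cdot\|_\infty$. Thus \eqref{e:star} and the continuous mapping theorem give $\E\|F_0-Q\|_\infty\to0$. Since $p_\ell^\circ\in[0,1]$,
\begin{equation}\label{e:split}
|p_\ell-p_\ell^\circ|\le|u_{0\ell}-p_\ell^\circ|+|R_0/N-u_0| .
\end{equation}
We bound both terms in two cases.

\medskip\noindent\emph{First case: $(\Sigma,\Gamma)\ne(\Sigma^\pi,\Gamma^\pi)$.}
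Here $d_0$ converges in probability to a positive constant, while $d_1\toP0$. So $q_n=P(d_1\ge d_0)\to0$, and $\E(j_0-1)\le Bq_n$. If $j_0=1$, then $k_0=N$. If $j_0\ge2$, then $k_0^{-1/2}\le\{2(j_0-1)/N\}^{1/4}$. By Jensen's inequality,
\[
\E k_0^{-1/2}\le N^{-1/2}+(2q_n)^{1/4}.
\]
Applying Lemma~\ref{l:psi} with $F=Q$ and with $F=F_*$ to \eqref{e:score} gives
\[
|u_{0\ell}-p_\ell^\circ|\le(2L+1)\bigl(\|F_{0,k_0}-Q\|_\infty+\|F_{*,k_0}-F_*\|_\infty+\|F_{*,N}-F_*\|_\infty\bigr).
\]
By \eqref{e:emp}, the expectation of the right side is at most $CN^{-1/2}+o(1)$. Lemma~\ref{l:pos} gives $\E|R_0/N-u_0|\le2/N+2q_n$. This proves (b) in the first case.

\medskip\noindent\emph{Second case: $(\Sigma,\Gamma)=(\Sigma^\pi,\Gamma^\pi)$.}
By \eqref{e:star} and the continuous mapping theorem, $\E\|F_1-Q\|_\infty$ and $\E\|F_*-Q\|_\infty$ also tend to zero. For the same reason, $M^{(a,b)}-M^{(*,b)}\toP0$ for $a\in\{0,1\}$ and each fixed $b$. Assumption~\ref{a:1}.2 gives $W^{(1)}\tods Q$.

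Let $f_a\in[0,1]$ be the maximum over $\ell$ of the absolute value of the term in braces in \eqref{e:score}. We claim that
\begin{equation}\label{e:f}
\E f_0+\E f_1=o(1).
\end{equation}
Fix $J\in\mathbb N$ and $a\in\{0,1\}$. Lemma~\ref{l:psi} with $F=Q$, together with \eqref{e:emp}, shows that the event $\{k_a>J\}$ contributes at most $CJ^{-1/2}+o(1)$ to $\E f_a$.

On the event $\{k_a\le J\}$, we have $f_a=0$ provided that, for every $\ell$, the two lists
\[
W_\ell^{(a)},M_\ell^{(a,1)},\dots,M_\ell^{(a,J)}\qquad\text{and}\qquad W_\ell^{(a)},M_\ell^{(*,1)},\dots,M_\ell^{(*,J)}
\]
are in the same order. This is because the values of $\psi_\ell$ in question depend only on these orders. Put $\omega(\delta)=\max_\ell\sup_xQ\{y:|y_\ell-x|\le\delta\}$. Since $W^{(a)}$ is $\mathcal G$-measurable, the probability that two entries of the second list are within distance $\delta$ for some $\ell$ is at most $L(J+1)^2\omega(\delta)+o(1)$. If this does not happen and corresponding entries of the lists differ by less than $\delta/2$, the orders agree. Letting $n\to\infty$, then $\delta\to0$, and then $J\to\infty$ proves \eqref{e:f}.

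Put $\eta=(2L+1)\|F_{*,N}-Q\|_\infty$, so that $\E\eta\le CN^{-1/2}+o(1)$. For all $a$ and $\ell$,
\begin{equation}\label{e:u}
|u_{a\ell}-\psi_\ell(W_\ell^{(a)};Q)|\le\eta+f_a .
\end{equation}
With $a=0$, this bounds the first term of \eqref{e:split}. By Lemma~\ref{l:pos}, the second term is at most $2D$, so it remains to bound $\E D$.

Let $u_a^\circ=\min_\ell\psi_\ell(W_\ell^{(a)};Q)$, and define $D^\circ$ like $D$ with $u_a^\circ$ in place of $u_a$. Given $X$, the variables $u_1^\circ,\dots,u_B^\circ$ are i.i.d. By Lemma~\ref{l:psi}, their law converges in probability to the uniform distribution. Hence $\E D^\circ\le CN^{-1/2}+o(1)$. By \eqref{e:u}, for every $\delta>0$,
\[
D\le D^\circ+\eta+\delta+N^{-1}\#\{a:f_a>\delta\}.
\]
The variables $f_1,\dots,f_B$ are identically distributed, so the last term has expectation at most $(\E f_0+\E f_1)/\delta$. In view of \eqref{e:f}, letting $\delta\to0$ slowly gives $\E D\le CN^{-1/2}+o(1)$. This completes the proof of (b).

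\medskip
(c) By (b), Assumption~\ref{a:1} and the continuity of $\psi_\ell(\cdot\,;Q)$, we have $\min_{\ell\in\mathcal T}p_\ell\xrightarrow d\min_{\ell\in\mathcal T}\psi_\ell(Y_\ell;Q)$ with $Y\sim Q$. This limit is at least the minimum over all $\ell$, which is uniform by Lemma~\ref{l:psi}. The portmanteau theorem gives both claims.
\end{proof}

\subsection{Hilbert spaces}

\begin{proof}[Proof of Theorem~\ref{t:hilbert}]
Apply Lemma~\ref{l:select} with $K=\hC$. Then $c^2=\max\{1,\tr\hS\}=O_P(1)$ and $\nu=\Nc(0,\hS)$. By \eqref{e:PS},
\[
\rho_m(\nu)\le\rho_m(\Nc(0,\Sigma))+2\|\hS-\Sigma\|_1^{1/2}\toP0 .
\]
Hence $\hl\toP0$ and $\hC V^\pi\tods\Nc(0,\Sigma)$, and the statement about $w$ follows as before. The proof of Theorem~\ref{t:main}(b) is unchanged. There, convergence of each eigenvalue and of the trace gives $\sum_i|\widehat\sigma_i-\sigma_i|\toP0$ by Scheff\'e's lemma, which justifies the limit of the infinite sum.

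The proof of Theorem~\ref{t:exact} does not depend on the dimension, apart from \eqref{e:star}. For constant $\lambda$, the first part of \eqref{e:star} is Lemma~\ref{l:fixed} with $K=\Sigma^{1/2}$. For the second part, note that $S$ is independent of the noise $\xi$ in $V_1^*$. So
\[
\E_\xi\|(S^{1/2}-\Sigma^{1/2})V_1^*\|\le\lambda^{-1/2}\|S^{1/2}-\Sigma^{1/2}\|_{HS}\,(1+\|T_1^*\|),
\]
where $T_1^*=O_P(1)$ is the permutation statistic in $V_1^*$. The right side tends to zero in probability by \eqref{e:PS}.
\end{proof}

\begin{proof}[Verification for Section~\ref{s:anova}]
The statements about $T$, $\hS$ and $\widehat\Gamma$ follow from the central limit theorem and the law of large numbers. Each $w_\ell(Z_\ell,\Gamma)$ is a weighted sum of independent $\chi^2_1$ variables with a positive weight, so its distribution is continuous.

Let $Y_1,\dots,Y_n$ be the pooled sample and $\bar Y$ its mean. Let $\Omega$ be the covariance of the mixture of the $k$ distributions with weights $\kappa_i$. We claim that the permutation assumptions hold with
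\[
\Gamma^\pi=\bigoplus_i\kappa_i^{-1}\Omega,\qquad\Sigma^\pi=H\Gamma^\pi H' .
\]
In finite dimension, this is the finite population central limit theorem with its covariance estimators \cite[Theorem~5 and Proposition~3]{LD}. That result requires positive limiting group proportions, a convergent pooled covariance, and $\max_j\|Y_j-\bar Y\|^2/n\to0$. All three follow from our assumptions, the last two in probability, and we apply it along almost surely convergent subsequences.

In infinite dimension, let $\Pi$ be an orthogonal projection of finite rank and put $\Pi^\perp=I-\Pi$. Write $v_n=n^{-1}\sum_j\|Y_j\|^2$ and $v_n^\perp=n^{-1}\sum_j\|\Pi^\perp Y_j\|^2$. The variance formula for sampling without replacement and the Cauchy--Schwarz inequality give
\[
\E\bigl[n\|\Pi^\perp(\widehat\mu_i^\pi-\bar Y)\|^2\mid X\bigr]\le\frac n{n_i}v_n^\perp,\qquad
\|\widehat\Omega_i^\pi-\Pi\widehat\Omega_i^\pi\Pi\|_1\le\frac{2n}{n_i-1}(v_nv_n^\perp)^{1/2}.
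\]
Both $v_n$ and $v_n^\perp$ converge in probability, and the limit of $v_n^\perp$ tends to zero as $\Pi\uparrow I$. Since the contrasts cancel $\bar Y$, the claim follows from the finite-dimensional case.
\end{proof}

\end{document}
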